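# A trace-norm criterion for rate-based dynamics in populations of spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which connectivity matrices allow a Spiking Neural Network (SNN) to follow the Recurrent Neural Network (RNN) that has the same weights? Known convergence results give sufficient conditions and leave open how much spike noise strong, finely tuned feedback can cancel. We prove that if an SNN of $N$ active Poisson neurons converges to its RNN, then, after $o(N)$ neurons are removed, the singular values of the connectivity sum to $o(N)$. Nothing is assumed about the weights. The criterion is exact: every matrix that meets it supports rate-based dynamics once $o(N)$ neurons are changed. For symmetric networks with spectrum bounded above and bounded rate-unit potentials, it is necessary and sufficient with no neuron changed.

---

Rate models replace the spikes that neurons exchange by their expected values. Schmutz, Brea and Gerstner [1] showed that this can be accurate for individual neurons even in *duplicate-free* networks, where all pairwise correlations vanish. Their connectivity is built from $p\ll N$ random patterns, so the recurrent drive is carried by a few latent factors, as advocated by DePasquale et al. [2]. Their example does not tell us whether latent factors are required.

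We use the two networks of [1], with the membrane time constant as the unit of time:

$$\dot h_i=-h_i+\sum_{j=1}^N J_{ij}\dot Z_j+I_i^{\rm ext},\tag{1}$$

$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)+I_i^{\rm ext}.\tag{2}$$

Here $J_{ii}=0$, and $Z_j$ counts the spikes of neuron $j$, which fires with intensity $\phi(h_j(t-))$. The SNN (1) and the RNN (2) share their initial condition and external drive, together called the *input*. The input is independent of the spike noise and has a continuous leaky integral, so white noise is allowed. The transfer function $\phi:\mathbb R\to(0,1]$ is $C^1$, with $0<\phi'\le L\phi$ for some $L\ge1$. The sigmoid of [1] has $L=2$.

Without duplicates, two mechanisms are known to reduce spike noise:

(i) *Weak weights.* In a feedforward network, the error of neuron $i$ is controlled by the $\ell^2$ norm $\|\mathbf J_i\|_2$ of its incoming weights [1]. Similar Frobenius-norm bounds hold for other jump processes with bounded total rates or bounded operator norm [3,4], with matching lower bounds for particular processes [4].

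(ii) *Strong feedback.* Inhibition can actively cancel fluctuations [5,6], especially when the weights are negative scalar products of coding vectors [7,8]. Rigorous limits are available for balanced networks of fixed rank [9].

The question of this letter is the converse one: if the weights may have any size, sign and structure, *what does convergence of the SNN to the RNN force on $\mathbf J$?*

Write $\langle Y\rangle_T=\frac1T\int_0^T\mathbb E\,Y(t)\,dt$ and $\Psi(s)=\sqrt{1+s^2}-1$. We measure the error by

$$\Delta_T=\frac1N\sum_i\langle|h_i-x_i|\rangle_T,\qquad \mathcal E_T=\frac1N\sum_i\langle\Psi(h_i-x_i)\rangle_T .$$

The first is the distance used in [1], here averaged over all neurons. The two vanish together, since $\Psi(\Delta_T)\le\mathcal E_T\le\Delta_T$.

Silent neurons produce no noise and must be excluded. For $\rho,\eta\in(0,1)$, we call rates $r_j(t)$ *$(\rho,\eta)$-active* if

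$$\frac1N\sum_j\langle\mathbb 1\{r_j<\rho\}\rangle_T\le\frac\eta{12}.\tag{3}$$

A sequence of networks with inputs is *rate-based* if, for some horizons $T=T_N\ge2$, we have $\Delta_T\to0$ and, for every $\eta$, there is a $\rho$ such that the rates $\phi(x_j)$ are $(\rho,\eta)$-active for large $N$. The latter condition holds whenever the RNN potentials are bounded in probability.

The answer involves the singular values $\sigma_k$ of $\mathbf J$, through

$$\|\mathbf J\|_*=\sum_k\sigma_k,\qquad \Lambda(\mathbf J)=\frac1N\sum_k\Psi(\sigma_k).$$

As above, $\Lambda\to0$ exactly when the trace norm $\|\mathbf J\|_*$ is $o(N)$. We also use the factorization norm $\gamma_2(\mathbf J)$, the least value of $\max_i|a_i|\max_j|b_j|$ over all representations $J_{ij}=a_i\cdot b_j$ by vectors of any dimension.

*(I) Rate-based dynamics forces a small trace norm.*— Let $\mathbf J$ be arbitrary, let $T\ge2$, and let the RNN rates satisfy (3). There is a constant $\kappa=\mathcal O(L^2/\eta\rho^2)$ such that, if $\kappa\mathcal E_T\le1$, the weights within some set $S$ of at least $(1-\eta)N$ neurons split as

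$$\mathbf J_{SS}=\mathbf W+\mathbf G,\qquad \max_i\|\mathbf W_i\|_2^2\le\kappa\mathcal E_T,\qquad\gamma_2(\mathbf G)\le\kappa\mathcal E_T .\tag{4}$$

The part $\mathbf W$ is weak in the sense of (i). The part $\mathbf G$ consists of scalar products of short vectors, like the weights in (ii). Moreover,

$$\mathcal E_T\ \ge\ \Lambda(\mathbf J_{SS})/\kappa\tag{5}$$

(proof in SM Secs. II–IV).

Latent factors are therefore required. By (5), for every $s\le1$, the matrix $\mathbf J_{SS}$ is within operator norm $s$ of a matrix of rank at most $3\kappa N\mathcal E_T/s^2$. Another consequence is that independent random weights of order $1/\sqrt N$ cannot be made rate-based by adding feedback of rank $o(N)$, however strong and however well tuned to the disorder (SM Sec. VII).

The idea of the proof is as follows. Because firing intensities are bounded, the states just before and just after a spike of neuron $j$ have overlapping distributions, for most $j$. Yet the spike shifts $h_i$ by exactly $J_{ij}$. This expresses $J_{ij}$ as a covariance between the error of neuron $i$ and a bounded variable attached to neuron $j$, and a covariance is a scalar product.

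This argument does not depend on how spikes are generated. With the weaker rate $\gamma_2=\mathcal O(\sqrt{\mathcal E_T})$, it applies to every neuron model with intensity at most 1, including models with refractoriness, adaptation or membrane noise, and to every candidate rate model.

*(II) The bound is attained.*— If $\mathbf J$ is symmetric with eigenvalues at most $K$, and $|x_i|\le x_{\max}$, then

$$\mathcal E_T\le C\,\Lambda(\mathbf J),\tag{6}$$

where $C$ depends only on $\phi,K,x_{\max}$ and $T$ (SM Sec. V). The negative eigenvalues may be arbitrarily large. For these networks and any fixed $T\ge2$,

$$\Delta_T\to0\quad\Longleftrightarrow\quad\|\mathbf J\|_*=o(N).\tag{7}$$

For example, take $p=\alpha N$ orthogonal patterns with entries $\pm1$ and set

$$J_{ij}=-\frac gN\sum_{\mu=1}^p\xi_{i\mu}\xi_{j\mu}\quad(i\ne j),\qquad \alpha\le\tfrac14,\quad 0<g\alpha\le\tfrac1{2L}.\tag{8}$$

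Then $\mathcal E_T$ is of exact order $\alpha\Psi(g)$, uniformly in $T\ge2$, whereas $\|\mathbf J_i\|_2^2=g^2\alpha(1-\alpha)$. The two orders agree only for bounded $g$. With $g=\alpha^{-3/4}$ and $\alpha\to0$, the SNN converges to the RNN although every $\ell^2$ norm diverges.

*(III) Up to $o(N)$ neurons, there is no other obstruction.*— Any matrix $\mathbf J$ can be completed by $n$ auxiliary neurons, for even $n$ with $CN\Lambda(\mathbf J)\le n\le N$, so that

$$\sup_T\mathcal E_T\le C\,\frac Nn\,\Lambda(\mathbf J)\tag{9}$$

whenever the auxiliary rate units stay bounded (SM Sec. VI). Together with (4), this shows that for an arbitrary sequence of matrices the following statements are equivalent:

- **(a)** Removing and adding $o(N)$ neurons, and choosing the input, can produce a rate-based sequence.
- **(b)** After $o(N)$ neurons are removed, $\|\mathbf J\|_*=o(N)$.
- **(c)** After $o(N)$ neurons are removed, $\gamma_2(\mathbf J)\to0$.

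The networks in (a) can always be chosen duplicate-free.

Limits on noise suppression by arbitrary feedback are known for molecular birth–death processes [10], and spectral sums give sufficient conditions for equilibrium mean-field approximations [11]. To our knowledge, no necessary condition valid for all connectivities was known for the convergence of SNNs to RNNs.

The results have two limits. First, the auxiliary neurons in (III) are kept in range by an input that predicts their recurrent drive, much like the error feedback in [12]. Thus (III) determines which matrices can occur in rate-based networks. For a given asymmetric matrix and a given input, convergence also depends on stability, which we do not characterize. Second, neurons with a hard threshold, as in [7], have no bounded intensity and are not covered by (I).

---

# Supplementary Material

## I. Notation and elementary facts

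Put $e=h-x$, $\lambda_j(t)=\phi(h_j(t-))$, $r_j=\phi(x_j)$ and $u=\lambda-r$. The martingales $M_j=Z_j-\int\lambda_j\,dt$ are orthogonal, because no two neurons fire simultaneously. We write $\delta_j$ for the $j$-th unit vector. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a square submatrix, $\Lambda$ is normalized by its own size.

The function $\Psi$ is even, convex and 1-Lipschitz, and $s\mapsto\Psi(\sqrt s)$ is concave. From $\Psi(s)=s^2/(1+\sqrt{1+s^2})$ we get

$$\Psi(s)\le\min(s^2/2,|s|),\qquad\min(s^2,|s|)\le3\Psi(s),\qquad\min(s^2,4)\le4\Psi(s).\tag{S1}$$

We also get $\Psi(ks)\le k^2\Psi(s)$ for $k\ge1$, and hence $\Psi(s_1+\dots+s_k)\le k\sum_i\Psi(s_i)$.

For $a,b\ge0$, let $\mathrm{kl}(a|b)=a\log(a/b)-a+b=\sup_w[aw-b(\mathrm e^w-1)]$. This function is convex, lower semicontinuous and homogeneous of degree one, and

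$$(\sqrt a-\sqrt b)^2\le\mathrm{kl}(a|b)\le(a-b)\log(a/b).\tag{S2}$$

Since $\phi\le1$, and both $\phi$ and $\log\phi$ are $L$-Lipschitz, outside spike times we have

$$u_j^2\le3L^2\Psi(e_j),\qquad \mathrm{kl}(\lambda_j|r_j)\le3L^2\Psi(e_j).\tag{S3}$$

We use the following standard properties of the norm $\gamma_2$ (see e.g. [13]), which is defined for complex matrices by using complex vectors.

- It is at least the largest modulus of an entry and at most the largest $\ell^2$ norm of a row.
- It does not increase on taking a submatrix or the imaginary part.
- It is submultiplicative for *entrywise* products, as one sees by tensoring the vectors.
- An $n\times n$ matrix satisfies $\|\mathbf G\|_*\le n\gamma_2(\mathbf G)$.

## II. Network states before and after a spike

Let $Z_1,\dots,Z_N$ be any counting processes on $[0,1]$, started at $0$, with no common jumps and with intensities $\lambda_j\le1$ in some filtration. Let $r_j:[0,1]\to(0,1]$ be deterministic and continuous, and put $R_j(t)=\int_0^tr_j$. Define

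$$p_t(z)=\mathbb P(Z(t)=z),\qquad F_j(t,z)=\mathbb E\big[\lambda_j(t)\,\mathbb 1\{Z(t)=z\}\big],$$

$$\mathcal K_j(t)=\sum_{z\in\mathbb N^N}\mathrm{kl}\Big(F_j(t,z)\,\Big|\,p_t(z+\delta_j)\,\frac{(z_j+1)\,r_j(t)}{R_j(t)}\Big).$$

The flux $F_j(t,z)$ from $z$ to $z+\delta_j$ is at most the probability of the state it leaves. The next lemma compares it with the probability of the state it enters. The method, computing one relative entropy in both directions of time, is due to Föllmer [14]; see [15] for jump processes.

**Lemma 1.** *With $k(t)=\sum_j\mathbb E\,\mathrm{kl}(\lambda_j(t)|r_j(t))$,*

$$\sum_j\int_0^1\mathcal K_j(t)\,dt\le\int_0^1k(t)\,dt .$$

*Proof.* Let $\mathbb Q$ be the law of independent Poisson processes with rates $r_j$. Let $H(t)$ be the relative entropy of the law of $Z(t)$ under $\mathbb P$ with respect to its law under $\mathbb Q$. For $t<t'$, define $H(t,t')$ in the same way for the pair $(Z(t),Z(t'))$.

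*Step 1: forward in time.* For bounded $\psi$, let $\chi(v,z)=\log\mathbb E_{\mathbb Q}[\mathrm e^{\psi(Z(t'))}\mid Z(v)=z]$ and $w_j=\chi(v,z+\delta_j)-\chi(v,z)$. Then $\partial_v\chi=-\sum_jr_j(\mathrm e^{w_j}-1)$. Under $\mathbb P$, the drift of $\chi(v,Z(v))$ is therefore

$$\sum_j\big[\lambda_jw_j-r_j(\mathrm e^{w_j}-1)\big]\le\sum_j\mathrm{kl}(\lambda_j|r_j).$$

Integrate over $[t,t']$, condition on $Z(t)=z$, and take the supremum over $\psi$. The variational formula for relative entropy and the chain rule give

$$H(t,t')\le H(t)+\int_t^{t'}k .$$

Since $H(0)=0$ and $k$ is bounded, all these entropies are finite.

*Step 2: backward in time.* The chain rule in the other order gives $H(t,t')=H(t')+\mathcal B(t,t')$, where

$$\mathcal B(t,t')=\sum_{z,z'}\mathrm{kl}\Big(\mathbb P\big(Z(t)=z,Z(t')=z'\big)\,\Big|\,p_{t'}(z')\,\mathbb Q\big(Z(t)=z\mid Z(t')=z'\big)\Big).$$

Thus $\Gamma(t)=\int_0^tk-H(t)$ satisfies $\Gamma(t')-\Gamma(t)\ge\mathcal B(t,t')\ge0$.

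All terms of $\mathcal B$ are nonnegative, and we keep only those with $z'=z+\delta_j$. Two or more jumps in $(t,t']$ have probability at most $N^2(t'-t)^2$, so

$$\mathbb P\big(Z(t)=z,Z(t')=z+\delta_j\big)=\int_t^{t'}F_j(v,z)\,dv+\mathcal O\big((t'-t)^2\big).$$

Under $\mathbb Q$, earlier counts are binomial given later ones, so for $t>0$,

$$\mathbb Q\big(Z(t)=z\mid Z(t')=z+\delta_j\big)=(t'-t)\frac{(z_j+1)r_j(t)}{R_j(t)}+o(t'-t).$$

Divide by $t'-t$ and let $t'\downarrow t$. Lebesgue's differentiation theorem, lower semicontinuity and Fatou's lemma give $\Gamma'(t)\ge\sum_j\mathcal K_j(t)$ for almost every $t$. As $\Gamma$ is nondecreasing, $\int_0^1\Gamma'\le\Gamma(1)-\Gamma(0)\le\int_0^1k$. ∎

## III. From overlapping states to factorized weights

Indistinguishability under unit shifts also leads to factorization norms in differential privacy [16]. Here only first moments of the errors are controlled, so the errors cannot serve directly as short vectors in $L^2$. We use their complex exponentials and then take an entrywise logarithm.

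**Lemma 2.** *Let $z$ be a random vector in $\mathbb N^N$ with law $p$. For $i\in\mathcal I$, let $X_i=\sum_{j=1}^NJ_{ij}z_j-c_i$, with $c_i$ deterministic and $\mathbb E\Psi(X_i)\le\varepsilon^2$. For $j\in S$, let $\nu_j$ be a probability measure on $\mathbb N^N$ with*

$$\nu_j(\cdot)\le B\min\{p(\cdot),\,p(\cdot+\delta_j)\}.$$

*Define the random variables $f_j^-=\nu_j(z)/p(z)$ and $f_j^+=\nu_j(z-\delta_j)/p(z)$. If $B\varepsilon\le1/4$, then on $\mathcal I\times S$,*

$$J_{ij}=\mathbb E\big[\sin(X_i)(f_j^+-f_j^-)\big]+G'_{ij},\qquad\gamma_2(\mathbf G')\le8B^2\varepsilon^2 .$$

*In particular, $\gamma_2(\mathbf J_{\mathcal IS})\le4B\varepsilon$.*

*Proof.* For $\theta\in[0,1]$, put $P^\pm_{ij}(\theta)=\mathbb E[(\mathrm e^{\mathrm i\theta X_i}-1)f_j^\pm]$. By (S1), $\|\mathrm e^{\mathrm i\theta X_i}-1\|\le2\varepsilon$. Since $0\le f_j^\pm\le B$, we get $\gamma_2(\mathbf P^\pm)\le2B\varepsilon\le1/2$.

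The variables $f_j^-$ and $f_j^+$ are the densities of $\nu_j$ and of its shift by $\delta_j$. This shift adds $J_{ij}$ to $X_i$, so

$$1+P^+_{ij}(\theta)=\mathrm e^{\mathrm i\theta J_{ij}}\big(1+P^-_{ij}(\theta)\big).$$

As $|P_{ij}^\pm|\le1/2$, we may take principal logarithms. The function $\log(1+P^+_{ij})-\log(1+P^-_{ij})-\mathrm i\theta J_{ij}$ is continuous in $\theta$, takes values in $2\pi\mathrm i\mathbb Z$, and vanishes at $\theta=0$. It therefore vanishes at $\theta=1$.

By submultiplicativity, the matrix with entries $\log(1+P^\pm_{ij})-P^\pm_{ij}$ has $\gamma_2$ norm at most $\sum_{k\ge2}(2B\varepsilon)^k/k\le4B^2\varepsilon^2$. Taking imaginary parts at $\theta=1$ gives the decomposition. The last claim follows from $\|\sin X_i\|\le2\varepsilon$ and $|f_j^+-f_j^-|\le B$. ∎

## IV. Necessary conditions for arbitrary connectivity

In this section $T\ge2$, and $\mathbb E$ and $\mathbb P$ are conditional on the input. The bracket $\langle\cdot\rangle_T$ still includes the average over the input.

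Draw $s$ uniformly in $[0,T-1]$ and $t$ uniformly in $[\frac12,1]$, independently of everything else. An overline denotes the average over the triple (input, $s$, $t$). For any process $Y\ge0$ and any $v\in[0,1]$, including $v=t$,

$$\overline{\mathbb E\,Y(s+v)}\le2\langle Y\rangle_T.\tag{S4}$$

We apply Lemma 1 to $Z(s+\cdot)-Z(s)$, and Lemma 2 to

$$z=Z(s+t)-Z(s),\qquad X_i=e_i(s+t)-e_i(s)+\int_s^{s+t}e_i(v)\,dv .$$

By (1), $X_i=\sum_jJ_{ij}z_j-c_i$, where $c_i$ is determined by the triple. Jensen's inequality and (S4) give

$$\overline{\mathbb E\Psi(X_i)}\le18\langle\Psi(e_i)\rangle_T.\tag{S5}$$

We first treat general neuron models, and then obtain the sharp rate for Poisson neurons.

**Theorem 1.** *Let $Z_1,\dots,Z_N$ be any counting processes which, given the input, have intensities $\lambda_j\le1$ and no common jumps. Assume that the trial-averaged rates $\mathbb E\lambda_j(t)$ are $(\rho,\eta)$-active. Define $h$ by (1), and let $x$ be any continuous process determined by the input. For a nonempty set $\mathcal I$ of neurons, put $\mathcal E^{\mathcal I}=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\langle\Psi(h_i-x_i)\rangle_T$.*

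*There is $C=C(\rho,\eta)$ such that, if $C\sqrt{\mathcal E^{\mathcal I}}\le1$, then*

$$\gamma_2(\mathbf J_{\mathcal I'S})\le C\sqrt{\mathcal E^{\mathcal I}}$$

*for some $\mathcal I'\subset\mathcal I$ and $S$ with $|\mathcal I'|\ge(1-\eta)|\mathcal I|$ and $|S|\ge(1-\eta)N$.*

Taking $\mathcal I$ to be the neurons without external drive covers the setup of [1].

*Proof.* Use Lemma 1 with reference rates $r_j\equiv1$. Since $\mathrm{kl}(\lambda_j|1)\le1$, we get $\frac1N\sum_j\overline{\mathcal K_j(t)}\le2$.

Discard the rows with $\mathbb E\Psi(X_i)>\varepsilon^2:=72\mathcal E^{\mathcal I}/\eta$. Discard the columns with $\mathcal K_j(t)>8/\eta$ or $\mathbb E\lambda_j(s+t)<\rho$. By Markov's inequality, (3), (S4) and (S5), the two discarded fractions sum on average to at most $\eta/4+\eta/4+\eta/6$. Fix a triple for which they sum to at most $\eta$.

For a retained column $j$, the measure $F=F_j(t,\cdot)$ is at most $p=p_t$ and has mass at least $\rho$. Let $k_0>\mathrm e$. We remove two sets of states.

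- The set where $F(z)>k_0\,p(z+\delta_j)(z_j+1)/t$ has $F$-mass at most $8/(\eta(\log k_0-1))$, because $\mathrm{kl}(a|b)\ge a(\log k_0-1)$ when $a>k_0b$.
- The set where $z_j+1>k_0$ has $F$-mass at most $2/k_0$, because $\mathbb Ez_j\le1$.

Choose $k_0=k_0(\rho,\eta)$ so that these masses sum to at most $\rho/2$. On the remaining states, $F(z)\le2k_0^2\,p(z+\delta_j)$. Let $\nu_j$ be the normalized restriction of $F$ to them. Lemma 2 applies with $B=4k_0^2/\rho$, which proves the claim with $C=4B\sqrt{72/\eta}$. ∎

**Theorem 2.** *Consider (1) and (2) with any $\mathbf J$, and assume that the rates $\phi(x_j)$ are $(\rho,\eta)$-active. Let $\kappa=4\cdot10^5L^2/(\eta\rho^2)$. If $\kappa\mathcal E_T\le1$, then (4) and (5) hold for some $S$ with $|S|\ge(1-\eta)N$.*

*Proof.* We use the RNN rates as reference rates in Lemma 1, and measure time from $s$.

*Step 1: choice of $S$.* Put

$$d_j=\mathbb E\Psi(X_j)+\mathcal K_j(t)+\mathbb E\,\mathrm{kl}(\lambda_j(t)|r_j(t))+\int_0^1\mathbb E\,u_j(v)^2\,dv .$$

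Lemma 1 and (S3)–(S5) give

$$\frac1N\sum_j\overline{d_j}\le(18+12L^2+6L^2+6L^2)\,\mathcal E_T\le42L^2\mathcal E_T .$$

With $\varepsilon^2=84L^2\mathcal E_T/\eta$, the average fraction of neurons with $d_j>\varepsilon^2$ is thus at most $\eta/2$. The hypothesis $\kappa\mathcal E_T\le1$ implies $\varepsilon\le\rho/64$.

By (3) and (S4), the average fraction with $r_j(t)<\rho$ is at most $\eta/6$. If $R_j(t)<\rho/4$, then $r_j<\rho$ on more than half of $[0,\frac12]$, which happens for an average fraction of at most $\eta/3$. We can therefore fix a triple for which

$$S=\{j:\ d_j\le\varepsilon^2,\ r_j(t)\ge\rho,\ R_j(t)\ge\rho/4\}$$

has at least $(1-\eta)N$ elements.

*Step 2: choice of $\nu_j$.* Fix $j\in S$, and write $R=R_j(t)\le1$, $p=p_t$ and $q(z)=p(z+\delta_j)/R$. By Jensen's inequality, $\sum_z\mathrm{kl}(F_j(t,z)\,|\,r_j(t)p(z))\le\varepsilon^2$. Combining this with $\mathcal K_j(t)\le\varepsilon^2$, (S2) and the triangle inequality, we obtain

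$$\sum_{z:\,z_j=0}\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2\le4\varepsilon^2/\rho .$$

Let $\pi_j$ be the mass of $\mathbb 1\{z_j=0\}\min(p,q)$, and let $\nu_j$ be this measure divided by $\pi_j$. The inequality $(a-\min(a,b))^2\le4a(\sqrt a-\sqrt b)^2$, used with $(a,b)=(p,q)$ and with $(a,b)=(q,p)$, gives

$$\big\|\pi_jf_j^--\mathbb 1\{z_j=0\}\big\|^2\le\frac{16\varepsilon^2}\rho,\qquad\Big\|\pi_jf_j^+-\frac{\mathbb 1\{z_j=1\}}R\Big\|^2\le\frac{16\varepsilon^2}{\rho R}.$$

Since $\lambda_j\le1$, we have $\mathbb P(z_j=0)\ge\mathrm e^{-1}$. Hence $\pi_j\ge\mathrm e^{-1}-4\varepsilon/\sqrt\rho\ge1/4$, and Lemma 2 applies on $S\times S$ with $B=16/\rho$. With $\Phi_j(k)=\mathbb 1\{k=1\}/R-\mathbb 1\{k=0\}$, we also have

$$\big\|\pi_j(f_j^+-f_j^-)-\Phi_j(z_j)\big\|\le12\varepsilon/\rho.\tag{S6}$$

*Step 3: orthogonality.* For $v\le t$, let $\chi(v,k)$ be the mean of $\Phi_j(k+\Pi)$, where $\Pi$ is Poisson with mean $R-R_j(v)$. Then $\chi(t,\cdot)=\Phi_j$, $\chi(0,0)=0$, and $\partial_v\chi(v,k)=-r_j(v)[\chi(v,k+1)-\chi(v,k)]$.

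Let $b_j(v)$ be the last bracket, with $k$ the number of spikes of $j$ in the window strictly before $v$. It is predictable, and $|b_j|\le1+1/R\le5/\rho$. Itô's formula gives

$$\Phi_j(z_j)=\zeta_j+\int_0^tb_ju_j\,dv,\qquad\zeta_j=\int_0^tb_j\,dM_j .$$

The $\zeta_j$ are pairwise orthogonal, with $\|\zeta_j\|\le5/\rho$, and the last integral in the first equation has norm at most $5\varepsilon/\rho$. Together with (S6), this yields

$$f_j^+-f_j^-=\zeta_j/\pi_j+\omega_j,\qquad\|\omega_j\|\le68\varepsilon/\rho .$$

Set $W_{ij}=\mathbb E[\sin(X_i)\zeta_j]/\pi_j$ and $G_{ij}=\mathbb E[\sin(X_i)\omega_j]+G'_{ij}$. By Lemma 2, $\mathbf J_{SS}=\mathbf W+\mathbf G$. Using $\|\sin X_i\|\le2\varepsilon$, and Bessel's inequality for $\mathbf W$, we get

$$\|\mathbf W_i\|_2^2\le1600\,\varepsilon^2/\rho^2,\qquad\gamma_2(\mathbf G)\le(136+2048)\,\varepsilon^2/\rho^2 .$$

This proves (4). Finally, Mirsky's inequality [17] states that $\sum_k|\sigma_k(\mathbf W+\mathbf G)-\sigma_k(\mathbf W)|\le\|\mathbf G\|_*$. Therefore

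$$\Lambda(\mathbf J_{SS})\le\tfrac12\max_i\|\mathbf W_i\|_2^2+\gamma_2(\mathbf G)\le2984\,\varepsilon^2/\rho^2\le\kappa\mathcal E_T .\qquad∎$$

## V. Arbitrarily strong negative feedback

Subtracting (2) from (1) gives

$$e=\mathbf Jy,\qquad y(t)=\int_0^t\mathrm e^{-(t-v)}\big(u(v)\,dv+dM(v)\big).$$

We have $|u_j|\le1$ and $\mathbb E|y_j|\le2$. Since $\phi$ is increasing and $L$-Lipschitz, $u_j^2\le Le_ju_j$. With $\beta=\min_{|v|\le x_{\max}+1}\phi'(v)$, we also have

$$e_ju_j\ge\beta\min(e_j^2,|e_j|)\ge\beta\Psi(e_j)\qquad\text{if }|x_j|\le x_{\max}.\tag{S7}$$

Write $\|Y\|_T=\langle|Y|^2\rangle_T^{1/2}$.

**Lemma 3.** *For every symmetric positive semidefinite $\mathbf A$ and every $\mathbf W$,*

$$\langle(\mathbf Ay)\cdot u\rangle_T\ge-\tfrac12\operatorname{Tr}\mathbf A,\tag{S8}$$

$$\mathbb E|\mathbf Wy(t)|^2\le\|\mathbf W\|^2\int_0^t\mathbb E|u|^2+\|\mathbf W\|_F^2,\qquad\|\mathbf Wy\|_T\le\|\mathbf W\|\,\|u\|_T+\|\mathbf W\|_F.\tag{S9}$$

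*The bounds (S9) also hold with $y$ and $u$ restricted to a subset of the neurons.*

*Proof.* The process $\frac12y\cdot\mathbf Ay$ is nonnegative, starts at $0$, and has drift

$$-y\cdot\mathbf Ay+(\mathbf Ay)\cdot u+\tfrac12\sum_jA_{jj}\lambda_j .$$

This gives (S8). By Itô's isometry, the $dM$ part of $\mathbf Wy$ has second moment at most $\frac12\|\mathbf W\|_F^2$. Bounding the other part by the Cauchy–Schwarz inequality gives the first bound in (S9). Bounding it by Young's convolution inequality gives the second. ∎

**Theorem 3.** *Let $\mathbf J=\mathbf W-\mathbf A$, with $\|\mathbf W\|\le K$ and $\mathbf A$ symmetric positive semidefinite. If $|x_i|\le x_{\max}$ for all $i$, then*

$$\mathcal E_T\le\mathrm e^{K^2L^2T}\,\frac{L\|\mathbf W\|_F^2+\operatorname{Tr}\mathbf A}{\beta N}.$$

*If $KL<1$, the exponential can be replaced by $(1-KL)^{-2}$.*

*Proof.* Let $D(t)=\int_0^t\mathbb E[e\cdot u]$. By (S7), $\mathcal E_T\le D(T)/(\beta NT)$. Since $\mathbf Ay=\mathbf Wy-e$, (S8) with horizon $t$ reads

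$$D(t)\le\int_0^t\mathbb E[(\mathbf Wy)\cdot u]+\tfrac t2\operatorname{Tr}\mathbf A.\tag{S10}$$

Insert $(\mathbf Wy)\cdot u\le\frac L2|\mathbf Wy|^2+\frac12e\cdot u$ and the first bound in (S9). This gives

$$D(t)\le K^2L^2\int_0^tD+t\big(L\|\mathbf W\|_F^2+\operatorname{Tr}\mathbf A\big),$$

and Grönwall's lemma proves the first claim.

For the second claim, put $d=D(T)/T$, so that $\|u\|_T^2\le Ld$. By (S10) and the second bound in (S9),

$$(1-KL)\,d\le\|\mathbf W\|_F\sqrt{Ld}+\tfrac12\operatorname{Tr}\mathbf A .$$

Hence $d\le(1-KL)^{-2}(L\|\mathbf W\|_F^2+\operatorname{Tr}\mathbf A)$. ∎

To deduce (6), assume $K\ge1$ and let $-\mathbf A$ be the spectral part of $\mathbf J$ with eigenvalues below $-1$. Then $\|\mathbf W\|\le K$, and (S1) gives $\|\mathbf W\|_F^2+\operatorname{Tr}\mathbf A\le3KN\Lambda(\mathbf J)$.

## VI. Completion by auxiliary neurons

**Theorem 4.** *There is $C=C(\phi,x_{\max})$ with the following property. Let $\mathbf J$ be any $N\times N$ matrix with zero diagonal, and let $n\ge2$ be even, with $CN\Lambda(\mathbf J)\le n\le N$. Then $\mathbf J$ is a principal submatrix of a zero-diagonal matrix of size $N+n$ for which (9) holds under every input that keeps the $n$ added rate units in $[-x_{\max},x_{\max}]$. If their input holds these units at $0$, the original rate units follow exactly the original RNN.*

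*Proof.* Write $\Lambda=\Lambda(\mathbf J)$. Split the singular value decomposition as $\mathbf J=\mathbf W+\mathbf U\boldsymbol\Sigma\mathbf V^\top$, where $\boldsymbol\Sigma$ contains the $p$ singular values above $1/(2L)$. By (S1),

$$\|\mathbf W\|\le\tfrac1{2L},\qquad\|\mathbf W\|_F^2\le3N\Lambda,\qquad\operatorname{Tr}\boldsymbol\Sigma\le6LN\Lambda,\qquad p\le12L^2N\Lambda .$$

For $C$ large, we therefore have $n\ge128p$.

*Step 1: coding vectors.* We need vectors $\xi_1,\dots,\xi_n\in\{\pm1\}^p$ with

$$\sum_l\xi_l=0,\qquad\frac1n\sum_l|\xi_l\cdot m|\ge\frac{|m|}4\quad\text{for all }m\in\mathbb R^p.\tag{S11}$$

Such embeddings are classical [18]. Draw $n/2$ vectors independently and uniformly, and append their negatives. Comparing second and fourth moments gives $\mathbb E|\xi_1\cdot m|\ge|m|/\sqrt3$. Symmetrization and the contraction principle [19] give

$$\mathbb E\sup_{|m|=1}\Big(\mathbb E|\xi_1\cdot m|-\frac1n\sum_l|\xi_l\cdot m|\Big)\le2\sqrt{2p/n}\le\frac14 .$$

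Some realization therefore satisfies (S11).

*Step 2: weights.* A superscript $\circ$ denotes the original neurons, and $l$ indexes the added ones. Put $g=864L^2/\beta\ge1$ and $a=g\operatorname{Tr}\boldsymbol\Sigma/n$, and define

$$\mathbf By=\frac{\mathbf V^\top y^\circ}{\sqrt N}+\frac gn\sum_l\xi_ly_l,\qquad m=\boldsymbol\Sigma\mathbf By .$$

The new connectivity is the matrix of the linear map $y\mapsto e$ given by

$$e^\circ=\mathbf Wy^\circ+\sqrt N\,\mathbf Um,\qquad e_l=-\xi_l\cdot m+ay_l .$$

Its block on the original neurons is $\mathbf J$, and the choice of $a$ makes its diagonal vanish. If all $x_l=0$, the added rate units send no net input to the original ones, because $\sum_l\xi_l=0$.

*Step 3: error of the added neurons.* Put

$$\mathcal H=\frac1n\sum_l\langle\Psi(e_l)\rangle_T,\qquad v=\frac{|u^\circ|}{\sqrt N}\le1,\qquad w=\frac{|\mathbf Wy^\circ|}{\sqrt N}.$$

Apply (S8) to $\mathbf A=\mathbf B^\top\boldsymbol\Sigma\mathbf B$. Its trace is $(1/N+g^2/n)\operatorname{Tr}\boldsymbol\Sigma\le2ga$, and

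$$(\mathbf Ay)\cdot u=m\cdot\mathbf Bu\le|m|v+\frac gn\sum_l\big(-e_lu_l+a|y_l|\big).$$

With (S7), we obtain

$$g\beta\,\mathcal H\le\langle|m|v\rangle_T+3ga.\tag{S12}$$

We now bound the right-hand side in terms of $\mathcal H$. By (S11), Jensen's inequality and the Lipschitz property of $\Psi$,

$$\langle\Psi(|m|)\rangle_T\le\frac{16}n\sum_l\langle\Psi(\xi_l\cdot m)\rangle_T\le16(\mathcal H+2a).\tag{S13}$$

Next, $v\le L\min(|m|,1)+Lw$, while (S9) gives $\|w\|_T\le\|v\|_T/(2L)+\sqrt{3\Lambda}$. Hence

$$\|v\|_T^2\le24L^2\big(\langle\Psi(|m|)\rangle_T+\Lambda\big).\tag{S14}$$

Distinguishing $|m|\le1$ from $|m|>1$ shows that $|m|v\le3\Psi(|m|)+v^2$. By (S13) and (S14),

$$\langle|m|v\rangle_T\le432L^2(\mathcal H+2a+\Lambda).$$

Since $g\beta=864L^2$, the term in $\mathcal H$ can be absorbed into the left-hand side of (S12). This gives $\mathcal H=\mathcal O(a+\Lambda)=\mathcal O(N\Lambda/n)$.

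*Step 4: error of the original neurons.* By Step 3, $\langle\Psi(|m|)\rangle_T$, $\|v\|_T^2$ and $\|w\|_T^2$ are all $\mathcal O(N\Lambda/n)$. Concavity of $\Psi(\sqrt{\cdot})$ gives

$$\frac1N\sum_{i\le N}\Psi(e_i)\le\Psi(|m|+w)\le2\Psi(|m|)+w^2 .$$

No constant depends on $T$, so (9) follows. ∎

## VII. Consequences for large networks

**Corollary 1.** *Statements (a), (b) and (c) of the main text are equivalent. In (a), the networks can be chosen duplicate-free, with convergence uniform in $T$.*

*Proof.* Assume (a). For each $\eta$ and all large $N$, Theorem 2 gives a set $S$ in the modified network on which $\gamma_2\le\sqrt{\kappa\mathcal E_T}+\kappa\mathcal E_T$. Intersect $S$ with the original neurons and let $\eta\to0$ slowly enough. This gives (c), and (c) implies (b) by the last property of $\gamma_2$ in Sec. I.

Assume (b), and let $N'$ neurons remain, so that their matrix has $\Lambda\to0$. Apply Theorem 4 with $n=2\lceil N'\sqrt\Lambda\rceil+2=o(N)$, and call the completed matrix $\tilde{\mathbf J}$. Choose distinct frequencies $\omega_i\in[1,2]$, and put $x_i(t)=\sin(\omega_it)$ and $I^{\rm ext}=\dot x+x-\tilde{\mathbf J}\phi(x)$. The RNN potentials are then bounded, their pairwise correlations over time vanish, and $\sup_T\mathcal E_T=\mathcal O(\sqrt\Lambda)$. ∎

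**Corollary 2.** *In a rate-based sequence, for every $s>0$, only $o(N)$ singular values of $\mathbf J$ exceed $s$. For symmetric $\mathbf J$ with eigenvalues at most $K$ and with $|x_i|\le x_{\max}$, the equivalence (7) holds.*

*Proof.* Removing $k$ neurons is a perturbation of rank at most $2k$, so the first claim follows from (b).

In (7), sufficiency follows from (6). For necessity, note that $\operatorname{Tr}\mathbf J=0$, so $\|\mathbf J\|_*$ is twice the sum of the positive eigenvalues. By the first claim, this sum is at most $sN+K\,o(N)$ for every $s>0$. ∎

Suppose that a block of $\mathbf J$, containing a fixed fraction of the rows and columns, equals $\mathbf X/\sqrt N$ plus any matrix of rank $o(N)$. Let $\mathbf X$ have i.i.d. centred entries of a fixed law with finite, positive variance. By the Marchenko–Pastur law [20], with probability tending to one, a positive fraction of the singular values of $\mathbf X/\sqrt N$ exceed some $s>0$. The same then holds for $\mathbf J$, and Corollary 2 rules out rate-based dynamics.

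**Corollary 3.** *For the networks (8) with $|x_i|\le x_{\max}$ and $T\ge2$, the ratio $\mathcal E_T/(\alpha\Psi(g))$ lies between two positive constants that depend only on $\phi$ and $x_{\max}$.*

*Proof.* We have $\mathbf J=g\alpha\,\mathrm{Id}-\frac gN\boldsymbol\xi\boldsymbol\xi^\top$. For the upper bound, apply Theorem 3 with $K=1/(2L)$. If $g\le1/(2L)$, take $\mathbf W=\mathbf J$, which gives $\mathcal E_T=\mathcal O(g^2\alpha)$. Otherwise take $\mathbf W=g\alpha\,\mathrm{Id}$, which gives $\mathcal E_T=\mathcal O(g\alpha)$.

For the lower bound, let $|S|\ge0.9N$, and let $\boldsymbol\xi_S$ consist of the rows of $\boldsymbol\xi$ in $S$. The $p$ eigenvalues of $\boldsymbol\xi_S^\top\boldsymbol\xi_S/N$ lie in $[0,1]$ and have mean at least $0.9$, so at least $0.8p$ of them are at least $1/2$. Hence $\mathbf J_{SS}$ has at least $0.8p$ eigenvalues at or below $-g/4$, and $\Lambda(\mathbf J_{SS})\ge\alpha\Psi(g)/20$. Theorem 2, with $\eta=0.1$ and $\rho=\phi(-x_{\max})$, gives

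$$\kappa\mathcal E_T\ge\min\{1,\ \alpha\Psi(g)/20\}=\alpha\Psi(g)/20 .\qquad∎$$
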